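# The Exact Cost of Lookahead in Planning with Linear Value Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lookahead is the usual remedy for the instability of approximate dynamic programming. With $d$ features and discount factor $\alpha$, a depth of about $H^*=\log\sqrt d/\log(1/\alpha)$ makes least-squares value iteration contract. With $A$ actions, such a tree has $d^{p/2}$ leaves, where $p=\log A/\log(1/\alpha)$. We determine, for every fixed $\alpha$ and $A$, whether any algorithm can avoid this cost when the features represent only the optimal value function. (i) In deterministic problems, finding an $\varepsilon$-optimal action takes $\min\{d^{\kappa},\varepsilon^{-p}\}^{1+o(1)}$ simulator queries, up to logarithms, where $\kappa=\min\{A,\max\{1,p/2\}\}$. (ii) For $p>2$, the randomized strong exponential time hypothesis implies that the running time is at least $d^{p/2-o(1)}$, even when far fewer queries suffice. This exponent is optimal up to an additive constant. (iii) In stochastic problems with $4\le p\le 2A$, the sample complexity at high accuracy is $d^{p/2-1}\varepsilon^{-2}$, up to subpolynomial factors.

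**Key words:** Markov decision processes, dynamic programming, lookahead, query complexity

## 1. Introduction

Programs for games such as chess and Go combine a fitted value function with tree search. Winnicki et al. (2021) identified one purpose of the search. A least-squares fit can enlarge errors by a factor $\delta_{FV}$ that depends on the features. They proved that approximate policy iteration with $H$-step lookahead and $m$-step rollout is stable if $\delta_{FV}\alpha^{m+H-1}<1$. Extending an example of Tsitsiklis and Van Roy (1996), they showed that it can diverge when this product exceeds one. Their result concerns one family of algorithms. It leaves open whether search is required by the planning problem itself.

Their condition suggests a precise form of this question. Suppose that the optimal value function is a linear combination of $d$ known features. Fitting on a volumetric spanner of $12d$ states (Hazan and Karnin 2016) gives $\delta_{FV}\le\sqrt{12d}$. With $m=1$, each iteration then multiplies the distance to the optimum by at most $\sqrt{12d}\,\alpha^H$. Hence depth $H^*+O(1)$ suffices, where

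$$
H^*=\frac{\log\sqrt d}{\log(1/\alpha)},\qquad A^{H^*}=d^{p/2},\qquad p:=\frac{\log A}{\log(1/\alpha)}.
$$

The exponent $p/2$ is proportional to the effective horizon. It comes from a worst-case bound on extrapolation followed by exhaustive search, so one might expect a better algorithm to reduce it. We show that it is intrinsic to the problem.

The contributions are the following.

- We determine the exponent of the query complexity of deterministic planning for every discount factor and every number of actions (Theorem 1). For $2\le p\le 2A$, accurate planning costs as much as one lookahead tree of depth $H^*$.
- We give a beam search that attains the exponent $p/2$ for $p\ge2$ (Proposition 1). Its lookahead depth does not depend on $d$, it uses only the features of visited states, and it does not multiply the approximation error by $\sqrt d$.
- Under a standard complexity hypothesis, no planner runs in time $d^{p/2-\zeta}$ with $\zeta>0$, even with two actions (Theorem 2).
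- We determine the exponent for stochastic problems with $4\le p\le 2A$ (Theorem 3).

### 1.1. Other Related Work

The closest upper bound is TensorPlan (Weisz et al. 2021). For horizon $h$ it uses $\mathrm{poly}((dh/\varepsilon)^A)$ queries, and our $d^A$ upper bound is its noiseless form. The closest query lower bound is that of Weisz et al. (2022). It is exponential in $\min\{d^{1/4},h^{1/2}\}$, but the number of actions must grow, and the authors note that it does not directly extend to discounting. Kane et al. (2022, 2023) proved computational hardness when the horizon grows with $d$. These results do not identify the exponent at a fixed discount factor. We borrow two ideas from them: a state holds a guess of a hidden word and corrections multiply its value, and a violated clause indicates where a correction is needed.

Without features, the rate $\varepsilon^{-p}$ is classical (Hren and Munos 2008). Efroni et al. (2019) studied the contraction provided by lookahead backups, and Munos (2007) analyzed value iteration in $L^q$ norms. Efficient methods are known under stronger assumptions, such as linearity of the values of all policies (Lattimore et al. 2020, Ke et al. 2026), Bellman completeness (Mhammedi et al. 2026), or a small set of core states (Shariff and Szepesvári 2020). The use of nearly orthogonal features in lower bounds goes back to Du et al. (2020).

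## 2. Preliminaries

A Markov decision process (MDP) here has a countable state space, actions $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, rewards in $[0,1]$, and discount factor $\alpha\in(0,1)$. It is *deterministic* if both its rewards and its transitions are. Let $T$ be the Bellman operator, $J^*$ its unique bounded fixed point, and $Q^*$ the optimal action-value function. Values lie in $[0,J_{\max}]$, where $J_{\max}=1/(1-\alpha)$. The $H$-step lookahead of $J$ is $T^HJ$.

Each state has a feature vector $\phi(s)\in\mathbb R^d$. Write $(\Phi\theta)(s)=\phi(s)^\top\theta$ and $V=\{\Phi\theta:\theta\in\mathbb R^d\}$.

**Assumption 1.** $J^*=\Phi\theta^*$, where $\|\theta^*\|_\infty\le J_{\max}$ and $\|\phi(s)\|_\infty\le1$ for all $s$.

In a finite MDP, the two norm bounds can always be arranged by a change of basis.

A *planner* receives a state $s_0$, its features, and an accuracy $\varepsilon$. It may query any action at any state it has seen. The answer consists of the reward, the next state, and that state's features. With probability at least $2/3$, it must return an action $a$ whose *loss* $J^*(s_0)-Q^*(s_0,a)$ is at most $\varepsilon$.

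Let $\mathsf N(d,\varepsilon)$ be the least worst-case number of queries of a planner for deterministic MDPs satisfying Assumption 1. Let $\mathsf N_{\rm st}(d,\varepsilon)$ be the same quantity for stochastic MDPs, where each query returns an independent sample. Our query lower bounds hold even if the planner knows all features and transitions and may query any state.

Throughout, $\alpha$ and $A$ are fixed, and constants may depend on them and on other fixed parameters. For a distribution $\nu$ on states and a given exponent $q$, write $\|f\|_\nu=(\sum_s\nu(s)|f(s)|^q)^{1/q}$.

We use Lewis-weight sampling (Bourgain et al. 1989, Cohen and Peng 2015) in the following form.

**Lemma 1.** Let $q>2$ and let $\tilde\nu$ be a distribution on $n_0$ states. In $\tilde O(n_0d+d^3)$ operations one can find, with probability at least $1-\chi$, a distribution $\nu$ on $O(d^{q/2}\log^2(2d)\log(2n_0/\chi))$ of these states such that

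$$\|e\|_{\tilde\nu}\le3\|e\|_\nu\qquad\text{for all }e\in V.$$

Indeed, Theorem 1.3 of Woodruff and Yasuda (2023) gives nonnegative weights with such a support that preserve every norm in a given subspace within a factor $1\pm\frac12$. Apply it to the span of $V$ and the constants, and normalize the weights.

## 3. Query Complexity With Linear Value Function Approximation

### 3.1. Beam Search With Lookahead

A maximum over $A^H$ leaves is at most $A^{H/q}$ times their $L^q$ average. Lookahead therefore contracts $L^q$ errors once $q>p$. By Lemma 1, about $d^{q/2}$ states suffice to control these errors. Algorithm 1 combines the two facts.

> **Algorithm 1: Beam Search With Lookahead**
>
> **Input:** $s_0,\ q,\ H,\ k_{\max}$.
>
> 1. Let $\nu_0$ be the point mass at $s_0$.
> 2. For $k=1,\dots,k_{\max}+1$, expand the depth-$H$ tree below each state in the support of $\nu_{k-1}$. Let $\tilde\nu_k$ be the law of the state reached from $\nu_{k-1}$ by $H$ uniformly random actions. Obtain $\nu_k$ from $\tilde\nu_k$ by Lemma 1.
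> 3. Set $J_{k_{\max}+1}=0$. For $k=k_{\max},\dots,1$, choose $J_k\in V$ that minimizes $\|J_k-T^HJ_{k+1}\|_{\nu_k}$ within a factor $2$.
> 4. Return a maximizing first action in $T^HJ_1(s_0)$.

The next result allows the features to be inexact.

**Proposition 1.** Fix $q>\max\{p,2\}$, put $\gamma=\alpha A^{1/q}<1$, and fix $H$ with $\gamma^H\le1/18$. Consider a deterministic MDP in which $\|\Phi\theta^*-J^*\|_\infty\le\delta_{app}$ for some $\theta^*$. With probability at least $9/10$, Algorithm 1 has loss at most

$$
\underbrace{2\gamma^H2^{-k_{\max}}J_{\max}}_{\text{truncation}}+\underbrace{40\gamma^H\delta_{app}}_{\text{approximation}}
$$

and uses $O\big(d^{q/2}\log^3(2d)\,k_{\max}\log(2k_{\max})\big)$ queries.

The proof is in Appendix A.

### 3.2. Hard Instances

Consider the infinite $A$-ary tree, in which action $a$ leads from node $s$ to its child $sa$. Let $|s|$ denote depth. A *hard family* of size $M$, dimension $D$ and value $\tau$ consists of $M$ functions $J_z$, $z\in Z$, from the nodes to $[0,1]$, with three properties.

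1. The numbers $r_z(s):=J_z(s)-\alpha\max_aJ_z(sa)$ are nonnegative, and for each $s$ at most one of them is nonzero.
2. The functions $J_z$ span a space of dimension $D$.
3. Every $J_z$ is at least $\tau$ at the root.

If every action at $s$ pays $r_z(s)$, the optimal value function is $J_z$. One set of $D$ features thus serves $M$ problems whose rewards have disjoint supports. Each query tests at most one of these problems. Define

$$\kappa:=\min\{A,\ \max\{1,\ p/2\}\}.$$

**Proposition 2.** For every $\zeta>0$ there is an integer $t$ such that, for all large integers $b$, there is a hard family with

$$M=A^{tb},\qquad D\le M^{(1+\zeta)/\kappa},\qquad \tau\ge M^{-(1+\zeta)/p}.$$

This is the main construction, and Appendix B gives it in full. The index $z$ is a word of $t$ letters from an alphabet of size $N=A^b$. A node holds a guess $w$, and its value is roughly proportional to a product $\prod_jK(w_j,z_j)$. Spelling a new letter takes $b$ steps, so the off-diagonal entries of $K$ may be of order $\alpha^b$. Such a matrix needs rank only about $\alpha^{-2b}=N^{2/p}$.

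The difficulty is that some node must separate $z=w$ from all other words using only $A$ actions. We let the action name the residue modulo $A$ of the first wrong position. Exact orthogonality is then needed for only one letter in each block of $A$, at a cost in rank of $N^{1/A}$ per letter. A single matrix per block meets both requirements. The rank per letter is therefore the larger of $N^{2/p}$ and $N^{1/A}$.

### 3.3. The Optimal Exponent

**Theorem 1.** For every $\zeta>0$ there is a constant $C$ such that the following holds. For all $d\ge1$ and $0<\varepsilon<1/2$, with $x=\min\{d^\kappa,\varepsilon^{-p}\}$,

$$
C^{-1}x^{1-\zeta}\ \le\ \mathsf N(d,\varepsilon)\ \le\ C\,x^{1+\zeta}\log^2(1/\varepsilon).
$$

The proof is in Appendix C. The theorem has three regimes.

| Discount factor | Exponent $\kappa$ |
|---|---|
| $\alpha\le A^{-1/2}$ | $1$ |
| $A^{-1/2}\le\alpha\le A^{-1/(2A)}$ | $\log A\,/\,(2\log(1/\alpha))$ |
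| $\alpha\ge A^{-1/(2A)}$ | $A$ |

Consider the middle regime, which includes any given $\alpha$ once $A$ is large. For $\varepsilon\ge d^{-1/2}$, the features give essentially no saving in the worst case, and exhaustive lookahead has the optimal exponent. At $\varepsilon=d^{-1/2}$ this lookahead reaches depth $H^*$. Beyond that point, further accuracy costs only polylogarithmic factors. In particular, least squares with depth $H^*+O(1)$ is within a factor $d^{1+o(1)}$ of the best planner at high accuracy.

The theorem also separates the roles of lookahead and rollout, which enter the stability condition only through $m+H$. Suppose that a method performs $n$ rollouts of length $m$, with a depth-$H$ lookahead at every step. It makes $O(n(m+1)A^H)$ queries. In the middle regime, accuracy $d^{-1/2}$ therefore requires

$$n(m+1)\ \ge\ (d\alpha^{2H})^{p/2}\,d^{-o(1)}.$$

Rollouts of logarithmic length can restore stability, but they cannot replace search.

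**Remark 1.** The cap at $A$ relies on exact features. A planner with loss at most $\varepsilon+O(\delta_{app})$ needs $d^{p/2-o(1)}$ queries at high accuracy for every $A$. This follows from the construction of Du et al. (2020), as explained in Appendix C. Thus Proposition 1 has the optimal exponent among such planners for all $p\ge2$.

## 4. Extension To Running Time

The randomized strong exponential time hypothesis (SETH) states that for every $\zeta>0$ there is a $k$ for which $k$-SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{(1-\zeta)n})$.

For the lower bound below, all data are rational and states are named by action sequences. The planner writes a state's name to request a reward or a single feature coordinate. It need not read whole feature vectors.

**Theorem 2.** Let $\alpha$ be rational and $p>2$. Consider deterministic MDPs satisfying Assumption 1.

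(a) Algorithm 1 gives a planner that uses $d^{p/2+3}\,\mathrm{polylog}(1/\varepsilon)$ arithmetic operations.

(b) Under randomized SETH, no planner runs in time $O(d^{p/2-\zeta})$ for any $\zeta>0$, even for $\varepsilon=d^{-1/2}$.

The proof is in Appendix D. Part (b) counts bit operations. The numbers at depth $\ell$ in its instances have $(\ell+1)\,\mathrm{polylog}(d)$ bits, so long numbers are not the source of the hardness.

For $p>2A$, the theorem quantifies the gap between information and computation. With two actions, $d^{2+o(1)}$ queries always suffice at this accuracy. The exponent of the running time, however, grows as $\log 2/(2(1-\alpha))$ when $\alpha\to1$.

## 5. Extension To Stochastic Transitions and Rewards

**Theorem 3.** Suppose that $4\le p\le2A$. For every $\zeta>0$, all large $d$, and all $\varepsilon\le d^{-2}$,

$$
d^{\,p/2-1-\zeta}\,\varepsilon^{-2}\ \le\ \mathsf N_{\rm st}(d,\varepsilon)\ \le\ d^{\,p/2-1}\,\varepsilon^{-2-\zeta}.
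$$

The upper bound holds for every $\alpha$ and $A$ if $p/2-1$ is replaced by $\max\{1,p/2-1\}$.

The proof is in Appendix E. The beam still contains about $d^{p/2}$ states. The fitting step pools their samples, which saves a factor $d$ over evaluating each state to accuracy $\varepsilon$. We do not claim that this step is computationally efficient.

## 6. Conclusion

The depth at which lookahead stabilizes least squares also governs the complexity of planning for arbitrary algorithms. The tree of that depth gives the exact query exponent when $2\le p\le2A$. Under randomized SETH, it gives the time exponent up to an additive constant for every $p>2$.

Several questions remain.

- The stochastic exponent is undetermined outside $4\le p\le2A$.
- Our constants depend on $\alpha$ and $A$. Bounds that are uniform as these parameters vary with $d$ would be useful.
- The exponents in Theorem 2 differ by $3$, and it would be interesting to close this gap.

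## Appendix A: Proof of Proposition 1

Let $P_s$ be the law of the state reached from $s$ by $H$ uniformly random actions. The value $T^HJ(s)$ is a maximum over $A^H$ action sequences, and $J^*=T^HJ^*$. Each endpoint has $P_s$-probability at least $A^{-H}$. Hence

$$
|T^HJ(s)-J^*(s)|\le\alpha^H\max_{s':P_s(s')>0}|J(s')-J^*(s')|\le\gamma^H\|J-J^*\|_{P_s}.\tag{1}
$$

The same bound holds with the first action fixed to $a$ and $Q^*(s,a)$ in place of $J^*(s)$.

Use Lemma 1 with $\chi=1/(10(k_{\max}+1))$ and assume that every call succeeds. Put $E_k=\|J_k-J^*\|_{\tilde\nu_k}$. Averaging the $q$th power of (1) over $\nu_k$ gives $\|T^HJ_{k+1}-J^*\|_{\nu_k}\le\gamma^HE_{k+1}$. Step 3 and the triangle inequality give

$$\|J_k-\Phi\theta^*\|_{\nu_k}\le3\|T^HJ_{k+1}-\Phi\theta^*\|_{\nu_k}\le3(\gamma^HE_{k+1}+\delta_{app}).$$

Since $J_k-\Phi\theta^*\in V$, Lemma 1 yields

$$E_k\le9\gamma^HE_{k+1}+10\delta_{app}\le\tfrac12E_{k+1}+10\delta_{app}.$$

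Thus $E_1\le2^{-k_{\max}}J_{\max}+20\delta_{app}$. By (1) at $s_0$, the loss is at most $2\gamma^HE_1$.

A beam of $n$ states has at most $nA^H$ leaves. By Lemma 1 and induction, every beam has $O(d^{q/2}\log^3(2d)\log(2k_{\max}))$ states. Each state costs at most $2A^H$ queries. ∎

## Appendix B: Proof of Proposition 2

If $p\le2$, take $t=1$ and let $Z$ be the nodes at depth $b$. Put $J_z(s)=\alpha^{b-|s|}$ on the path from the root to $z$, and $J_z=0$ elsewhere. Then $D=M$ and $\tau=M^{-1/p}$. From now on assume $p>2$, so that $1/\kappa=\max\{1/A,2/p\}$.

### B.1. Low-rank matrices

**Lemma 2.** Let $Y,U$ be finite sets and $0<\xi\le1$. There is a square matrix $L$ indexed by $Y\times U$ such that

$$L((y,u),(y,u'))=\mathbf 1[u=u'],\qquad 0\le L((y,u),(y',u'))\le\xi\quad(y\ne y').$$

It is a sum of $O(|U|+\xi^{-2}\log(2|Y||U|))$ outer products of vectors with entries in $[-1,1]$.

*Proof.* Let $n$ be the least power of two with $n\ge\max\{|U|,64\xi^{-2}\log(2|Y||U|)\}$. Let $h_u$ be distinct rows of a Hadamard matrix of order $n$, and let $g_y\in\{\pm1\}^n$ be independent and uniform. Put

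$$P((y,u),(y',u'))=\frac1n\sum_ig_y(i)h_u(i)g_{y'}(i)h_{u'}(i).$$

For $y=y'$ this equals $\mathbf 1[u=u']$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all entries with $y\ne y'$ have absolute value at most $\xi/4$. These entries include $\langle g_y,g_{y'}\rangle/n$. On this event, $L=P+\frac\xi2(1-\langle g_y,g_{y'}\rangle/n)$ has the stated properties. ∎

Fix $t\ge A$. Constants below may depend on $t$ but not on $b$. Put

$$\Sigma=\mathcal A^b,\quad N=A^b,\quad Z=\Sigma^t,\quad \eta=\alpha^{t+1}/4,\quad\beta=\alpha^{b+1}/4=\Theta(N^{-1/p}).$$

Let $K'$ be given by Lemma 2 with $Y=\Sigma$, $|U|=1$ and $\xi=\eta^2\beta$. Define $K=\beta+(1-\beta)K'$ entrywise. Both matrices have unit diagonal. Off the diagonal, $\beta\le K\le2\beta$ and $0\le K'\le\eta^2K$. Since $4\beta^2\le\beta$, all letters $x,u,y$ with $u\ne x$ satisfy

$$K(x,u)K(u,y)\le K(x,y),\qquad\text{with equality if }u=y.\tag{2}$$

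For words $v,z$, put $G(v,z)=\prod_jK(v_j,z_j)$ and $G'(v,z)=\prod_jK'(v_j,z_j)$.

For each action $a$, divide the positions $1,\dots,t$ into blocks by cutting after every position congruent to $a$ modulo $A$. For a block $B$, let $L_B$ be given by Lemma 2 with $\xi=\eta^2\beta^A$. Here $U=\Sigma$ is the last letter of the block, and $Y=\Sigma^{|B|-1}$ comprises its other letters. Put $G_a(v,z)=\prod_BL_B(v_B,z_B)$.

The functions $G,G',G_a$ all equal $1$ when $z=v$. For $z\ne v$,

$$0\le G'\le\eta^2G,\qquad 0\le G_a\le\eta^2G\ \text{ for all }a,\qquad G_a=0\ \text{ for some }a.\tag{3}$$

For the second claim, a block containing a mismatch contributes at most $\eta^2\beta^A$ to $G_a$ and at least $\beta^A$ to $G$. For the third, take $a$ congruent to the first mismatched position. That position ends its block and is the block's only mismatch, so its factor $L_B$ vanishes.

### B.2. Labeling the tree

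We give each node $s$ a label $X_s:Z\to[0,\infty)$ such that

$$X_s(z)\ge\max_aX_{sa}(z),\qquad\text{with equality for all but at most one }z.\tag{4}$$

Children that are not specified below, and all their descendants, have label $0$.

*Cut nodes.* A cut node has parameters $v\in Z$, $c>0$ and $\sigma\in[1,1/\eta]$. Its label is

$$X(z)=c\,[G(v,z)+\sigma G'(v,z)].$$

The root is a cut node with $c=\sigma=1$ and arbitrary $v$. Child $a$ has label $X-c(1+\sigma-2\eta)G_a(v,\cdot)$. By (3), property (4) holds, with exception $z=v$.

Define $R$ by writing this child's label as $\eta c\,G(v,z)[1+R(z)]$. Then $R(v)=1$. For $z\ne v$, (3) gives

$$1\le\frac{1-2\eta}{\eta}-1\le R(z)\le\frac{1+\eta}{\eta}-1=\frac1\eta.$$

Thus $R$ takes values in $[1,1/\eta]$. The descendants remember $v$, $a$ and $R$ until the next cut node.

*Scan nodes.* A scan node has a position $j\le t$, a word $w$ with $w_{>j}=v_{>j}$, and a coefficient $c$. Its label is $X(z)=c\,G(w,z)F_j(z)$, where

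$$F_j(z)=1+R(w_{<j},z_{\ge j})\prod_{i<j}\frac{K'(w_i,z_i)}{K(w_i,z_i)}.$$

Each child of the cut node above is a scan node with parameters $(1,v,\eta c)$. A scan node has two nonzero children.

- **Keep.** The first child has label $c\,G(w,z)F_{j+1}(z)$. If $j<t$, it is the scan node $(j+1,w,c)$. If $j=t$, its label is $c[G(w,z)+R(w)G'(w,z)]$, so it is a cut node with $\sigma=R(w)$.
- **Change.** The second child is the root of a complete tree of depth $b$, whose leaves are indexed by $u\in\Sigma$. For $u\ne w_j$, leaf $u$ is the scan node $(j,w^{j\to u},cK(w_j,u))$, where $w^{j\to u}$ is $w$ with letter $j$ replaced by $u$. Leaf $w_j$ has label $0$. Each inner node is labeled by the pointwise maximum of its children.

We check (4) at a scan node. If $z_j=w_j$, then $F_{j+1}(z)=F_j(z)$. Otherwise, passing from $F_j$ to $F_{j+1}$ introduces a factor $K'/K\le\eta^2$, while $R$ grows by a factor of at most $1/\eta$. Hence $F_{j+1}\le F_j$.

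Since $F_j$ does not involve $w_j$, leaf $u\ne w_j$ has label

$$X(z)\,K(w_j,u)K(u,z_j)/K(w_j,z_j).$$

By (2), this is at most $X(z)$, with equality if $u=z_j$. So (4) holds with equality for every $z$. It also follows that every inner label has the form $g(z_j)X(z)$ with $0\le g\le1$.

### B.3. Discounting

Follow the quantity $c\,\alpha^{-|s|}$ from the root, where it equals $1$. A cut multiplies it by $\eta/\alpha\le\alpha^t$. A keep multiplies it by $1/\alpha$, and exactly $t$ keeps separate consecutive cut nodes. A change multiplies it by at most $2\beta\alpha^{-b-1}\le1$. Hence $c\le\alpha^{|s|}$ at all cut and scan nodes.

The labels of these nodes are at most $2c/\eta$, and an inner node lies at most $b$ levels below its scan node. Therefore

$$J_z(s):=\tfrac\eta2\,\alpha^{b-|s|}X_s(z)\in[0,1].$$

Property 1 of a hard family follows from (4). Since $G\ge\beta^t$, we may take $\tau=\frac\eta2\alpha^b\beta^t=\Theta(N^{-(t+1)/p})$.

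### B.4. Dimension

Row rank equals column rank, so $D$ is the dimension of the span of the labels. Let $E\subseteq\mathbb R^\Sigma$ be spanned by the constants and the rows of $K'$. It contains the rows of $K$. Let $E_B$ be the row space of $L_B$. Lemma 2 gives

$$\dim E=O(bN^{2/p})\le\rho,\qquad\dim E_B=O(N+bN^{2A/p})\le\rho^A$$

for some $\rho=\Theta(bN^{1/\kappa})$. Define

$$V_j=E^{\otimes(j-1)}\otimes\mathbb R^\Sigma\otimes E^{\otimes(t-j)},\qquad V_{j,a}=E^{\otimes(j-1)}\otimes\mathbb R^{\Sigma^{B\cap[j,t]}}\otimes\bigotimes_{B'\text{ after }B}E_{B'},$$

where $B$ is the block containing $j$ in the division for action $a$. All blocks after $B$, except possibly the last, have length $A$. So each of these spaces has dimension at most $N^A\rho^{t+A}$.

Cut labels lie in $V_1$. A scan or inner label at position $j$ has the form

$$g_1(z_j)\prod_{i\ne j}K(w_i,z_i)\;+\;g_2(z_j)\prod_{i<j}K'(w_i,z_i)\cdot R(y)G(v,y),\qquad y=(w_{<j},z_{\ge j}).$$

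To see this, use $w_{>j}=v_{>j}$ and absorb into $g_2$ the reciprocal of the first $j$ factors of $G(v,y)$. The first term lies in $V_j$. By the definition of $R$, the product $R(y)G(v,y)$ is a linear combination of $G(v,y)$, $G'(v,y)$ and $G_a(v,y)$. The second term therefore lies in $V_j+V_{j,a}$.

It follows that $D\le t(A+1)N^A\rho^{t+A}$. Since $M=N^t$,

$$\limsup_{b\to\infty}\frac{\log D}{\log M}\le\frac At+\frac{t+A}{t\kappa},\qquad\lim_{b\to\infty}\frac{\log(1/\tau)}{\log M}=\frac{t+1}{tp}.$$

Taking $t$ large proves the proposition. ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** Exhaustive lookahead to the least depth $h$ with $\alpha^hJ_{\max}\le\varepsilon$ uses $O(\varepsilon^{-p})$ queries. Proposition 1, with $q$ close to $\max\{p,2\}$ and $k_{\max}=O(\log(1/\varepsilon))$, gives the exponent $\max\{1,p/2\}$.

For the exponent $A$ we follow Weisz et al. (2021). Writing $sa$ for the successor of $s$ under $a$, put

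$$\psi_s(\theta)=\prod_a\big[\phi(s)^\top\theta-r(s,a)-\alpha\phi(sa)^\top\theta\big].$$

This polynomial has degree at most $A$ and vanishes at $\theta^*$. Keep a list of states, initially empty. Choose $\theta$ to maximize $\phi(s_0)^\top\theta$, subject to $\|\theta\|_\infty\le J_{\max}$ and $\psi_s(\theta)=0$ for all listed $s$. Walk from $s_0$ for $h$ steps, where $h$ is least with $\alpha^hdJ_{\max}\le\varepsilon$. At each state, query all actions and follow one whose factor vanishes. If there is none, add the state to the list and start again.

Each added polynomial is linearly independent of the earlier ones, so there are at most $\binom{d+A}{A}$ restarts. A completed walk collects discounted reward

$$\phi(s_0)^\top\theta-\alpha^h\phi(s_h)^\top\theta\ge J^*(s_0)-\varepsilon.$$

Its first action has loss at most $\varepsilon$. The procedure uses $O(d^A\log(d/\varepsilon))$ queries. The best of the three methods gives the upper bound.

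**Lower bound.** Take a hard family. Among its members, choose a basis $J_{z_1},\dots,J_{z_D}$ of maximal volume, and set $\phi(s)=(J_{z_i}(s))_{i\le D}$. By Cramer's rule, every $J_z$ has coefficients in $[-1,1]$.

Add a start state $s_0$ with its own indicator feature. Action $1$ pays $0$ and leads to the root of the tree. Every other action pays $\alpha\tau/2$ and leads to an absorbing state with zero reward and zero features. Instance $z$ has tree rewards $r_z$, and the null instance has tree rewards $0$. If $d\ge D+1$, all these instances satisfy Assumption 1 after padding the features with zeros.

Suppose that $\varepsilon<\alpha\tau/2$. A planner must return action $1$ with probability at most $1/3$ on the null instance, and at least $2/3$ on instance $z$. With the same random seed, the two runs agree until the support of $r_z$ is queried. So the null run queries this support with probability at least $1/3$. The supports are disjoint, and hence the null run makes at least $M/3$ queries in expectation.

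Apply Proposition 2 with the largest $b$ for which $M^{1+2\zeta}\le x$. For large $x$ we have $d\ge D+2$, $\varepsilon<\alpha\tau/2$, and $M\ge A^{-t}x^{1/(1+2\zeta)}$. Renaming $\zeta$ proves the bound. For bounded $x$, it is enough that one query is needed to find the rewarding action in a one-step problem. ∎

The instances can be made finite for planners that query only states they have seen. End the tree at depth $M$ and pay $J_z(s)$ there. A planner with fewer than $M/3$ queries never reaches that depth.

For Remark 1, start from the path family at the beginning of Appendix B. At each depth $j\le b$, replace $\mathbf 1[s=z_{\le j}]$ by the matrix of Lemma 2 with $Y=\mathcal A^j$, $|U|=1$ and $\xi=c\alpha^b$. This gives $d=O(b^2\alpha^{-2b})$ features with $\delta_{app}\le c\alpha^b$. For a small constant $c$ and $\varepsilon\le c\alpha^b$, the argument above requires $A^b/3=d^{p/2-o(1)}$ queries.

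## Appendix D: Proof of Theorem 2

**(a)** Theorem 1 of Jambulapati et al. (2022) solves the regression in Step 3, with high probability, using $\tilde O(d^{1/3})$ weighted least-squares solves. On a beam of $n$ states, each solve takes $O(nd^2+d^3)$ operations. This dominates the other work in a stage. Taking $q<p+1$ proves the claim.

**(b)** Calabro et al. (2008) showed that randomized SETH is equivalent to its restriction to formulas with at most one satisfying assignment. Take such a $k$-CNF formula on $n$ variables, with $k\ge3$, and a large constant $t>k$. After adding fewer than $t$ variables fixed by unit clauses, divide the variables into $t$ equal groups. Assignments are then words in $\Sigma^t$, where $|\Sigma|=N=2^{n/t}$.

Let $b$ be least with $A^b\ge kN$, and put $\beta=\alpha^b/4$. Construct $K$ and $G$ as in Appendix B, using $\xi=\beta$ for $K'$. Then (2) holds, and

$$K(x,y)=\sum_{i=1}^{\rho}f_i(x)g_i(y),\qquad\rho=O(nN^{2/p}),$$

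with rational $f_i,g_i\in[-1,1]$. These tables can be sampled and verified in expected time $N^{O(1)}$.

*The MDP.* A guess node $(w,c)$ has label $cG(w,\cdot)$. The root is a guess node with $c=1$. If $w$ satisfies the formula, all descendants have label $0$.

Otherwise, choose a set $S$ of $k$ groups containing the variables of the first violated clause. Among the descendants $b$ levels below, place the guess nodes $(w^{j\to u},cK(w_j,u))$ for $j\in S$ and $u\ne w_j$. The other nodes at that level, and their descendants, have label $0$. Nodes strictly in between are labeled by the maximum of their children.

Since $2\beta\le\alpha^b$, we have $c\le\alpha^{|s|}$ at guess nodes. Hence $J_z(s):=\alpha^{b-|s|}X_s(z)\in[0,1]$. Pay $\alpha^{b-|s|}c$ at satisfying guess nodes and $0$ elsewhere.

Suppose that $z$ satisfies the formula. Any other guess $w$ differs from $z$ in some group of its set $S$. By (2), $J_z$ solves the Bellman equation, and its root value is at least $\tau=\alpha^b\beta^t=\Theta(N^{-(t+1)/p})$. If the formula is unsatisfiable, all values in the tree are $0$. Add $s_0$ as in Appendix C. A planner with $\varepsilon<\alpha\tau/2$ then decides satisfiability.

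*The features.* At each node, for its word $w$ and some set $S$ of size $k$,

$$J_z(s)=h_s(z_S)\prod_{j\notin S}K(w_j,z_j),\qquad 0\le h_s\le1.$$

Index the coordinates by triples $(S,y,(i_j)_{j\notin S})$ with $y\in\Sigma^S$ and $i_j\le\rho$. The corresponding coordinate of $\theta^*$ is $\mathbf 1[z_S=y]\prod_{j\notin S}g_{i_j}(z_j)$, or $0$ if the formula is unsatisfiable. That of $\phi(s)$ is $h_s(y)\prod_{j\notin S}f_{i_j}(w_j)$ for the node's own $S$, and $0$ for other sets. Assumption 1 holds.

For large $n$, the number of coordinates is at most

$$d:=N^k\lceil\alpha^{-2b}\rceil^t=\Theta(N^{k+2t/p}),$$

and $d^{-1/2}<\alpha\tau/2$.

*The simulation.* Rewards and features can be computed without knowing $z$. For a node at depth $\ell$, replay its path, form $c$ by fast multiplication, and maximize over at most $kN$ guesses. This takes time $N^{O(1)}\tilde O(\ell+1)$, where the exponent does not depend on $t$.

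A planner running in time $O(d^{p/2-\zeta})$, with $\zeta<p/2$, would therefore decide the formula in time

$$N^{\,t(1-2\zeta/p)+kp/2+O(1)}\le2^{(1-\zeta/p)n}$$

once $t$ is large. The saving $\zeta/p$ does not depend on $k$, which contradicts randomized SETH. ∎

## Appendix E: Proof of Theorem 3

### E.1. Lower bound

Choose the hard family of Appendix C for $x=d^{p/2}$. Then $M\ge A^{-t}d^{p/(2+4\zeta)}$ and $\tau\ge d^{-1/2}$. Put $\Delta=4\varepsilon/(\alpha\tau)$, which is at most $1/4$ for large $d$.

Tree rewards are now Bernoulli, with mean $\frac12+\Delta r_z(s)$ in instance $z$ and mean $\frac12$ in the null instance. At $s_0$, actions other than $1$ pay $2\varepsilon$, and the absorbing state pays $\frac12$. The value in the tree is $J_{\max}/2+\Delta J_z$, so one more feature preserves Assumption 1.

As before, the planner must distinguish each instance from the null instance with advantage $1/3$. By Pinsker's inequality, the relative entropy between the two runs is at least $2/9$. A query in the support of $r_z$ contributes at most $4\Delta^2$, and other queries contribute nothing. Summing over $z$, the null run makes at least $M/(18\Delta^2)=\Omega(M/(d\varepsilon^2))$ queries in expectation. Renaming $\zeta$ gives the claim.

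### E.2. Fitting from pooled samples

For the upper bound, fix $q>\max\{p,4\}$.

**Lemma 3.** There is $\Lambda=\Theta(\log 2d)$ with the following property. Let $\nu$ be supported on $s_1,\dots,s_n$. Suppose that at each $s_i$ we can draw independent samples with mean $y(s_i)$ and second moment at most $\sigma^2$, where $\sigma\ge1\ge\varepsilon_0$. Then $O(\sigma^2d^{q/2-1}\varepsilon_0^{-2}\log^2(2nd/\chi))$ samples suffice to find, with probability at least $1-\chi$, a function $J\in V$ with

$$\|J-J^*\|_\nu\le4\Lambda(\|y-J^*\|_\nu+\varepsilon_0).$$

*Proof.* Put $a_i=\nu(s_i)^{1/q}\phi(s_i)$, and work in the span of these vectors. Their Lewis weights $\omega_i\ge0$ satisfy $\sum_i\omega_i\le d$ and $a_i^\top W^{-1}a_i=\omega_i^{2/q}$, where $W=\sum_i\omega_i^{1-2/q}a_ia_i^\top$ (Cohen and Peng 2015). Hölder's inequality gives $\theta^\top W\theta\le d^{1-2/q}\|\Phi\theta\|_\nu^2$.

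Choose a probability vector $\pi$ with $\pi_i\ge\max\{\omega_i/(2d),\nu(s_i)/2\}$. For any $f$, put $\tilde f_i=(\nu(s_i)/\pi_i)^{1/q}f(s_i)$, so that $\sum_i\pi_i|\tilde f_i|^q=\|f\|_\nu^q$. For $e=\Phi\theta$, we have $\tilde e_i=\langle x_i,\vartheta\rangle$, where

$$x_i=d^{1/2-1/q}\pi_i^{-1/q}W^{-1/2}a_i,\qquad\vartheta=d^{1/q-1/2}W^{1/2}\theta.$$

These vectors satisfy $\|x_i\|_2\le2\sqrt d$ and $\|\vartheta\|_2\le\|e\|_\nu$.

We next use the perceptron covering argument (see Zhang 2002). Fix $u>0$ and $\|\vartheta\|_2\le1$, and start from $\vartheta'=0$. While some $|\langle x_i,\vartheta-\vartheta'\rangle|$ exceeds $u/4$, add $\pm ux_i/(16d)$ to $\vartheta'$, with the sign of that inner product. Each step lowers $\|\vartheta-\vartheta'\|_2^2$ by at least $u^2/(64d)$. The result therefore lies in a fixed set $\mathcal C_u$ of at most $(2n+1)^{64d/u^2}$ vectors.

Let $u$ range over the powers of two in $[\frac12,2\sqrt d]$. Call $S=\{i:\langle x_i,\vartheta'\rangle\ge3u/4\}$ a *test at level $u$* if $\vartheta'\in\mathcal C_u$ and $\pi(S)\ge u^{-q}/\Lambda$. Put

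$$\ell_S(f)=\pi(S)^{1/q-1}\sum_{i\in S}\pi_i\tilde f_i.$$

Hölder's inequality gives $|\ell_S(f)|\le\|f\|_\nu$.

Conversely, let $e\in V$ with $\|e\|_\nu=1$. Entries with $|\tilde e_i|\ge\frac12$ contribute at least $\frac12$ to $\sum_i\pi_i|\tilde e_i|^q$, and they occupy $O(\log2d)$ dyadic ranges. For a suitable $\Lambda\ge1$, after possibly replacing $e$ by $-e$, some level has $\pi\{\tilde e\ge u\}\ge u^{-q}/\Lambda$. The covering gives a test with $\{\tilde e\ge u\}\subseteq S\subseteq\{\tilde e\ge u/2\}$. Hence

$$\max_S|\ell_S(e)|\ge\|e\|_\nu/(2\Lambda)\qquad\text{for all }e\in V.\tag{5}$$

Draw $i\sim\pi$ and a sample $Y$ at $s_i$. Then $\pi(S)^{1/q-1}\mathbf 1[i\in S](\nu(s_i)/\pi_i)^{1/q}Y$ has mean $\ell_S(y)$ and second moment at most $2\sigma^2\Lambda u^{q-2}$. Use the same draws for all tests, with a median of means for each. All estimates $\hat\ell_S$ are accurate to $\varepsilon_0$, with probability at least $1-\chi$, once the number of draws is a constant times

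$$\max_u\ \sigma^2\Lambda u^{q-2}\varepsilon_0^{-2}\cdot\frac d{u^2}\log\frac{2nd}{\chi}.$$

Since $q>4$ and $u\le2\sqrt d$, this is within the stated bound.

Choose $J\in V$ to minimize $\max_S|\ell_S(J)-\hat\ell_S|$. Comparison with $J^*\in V$ gives $\max_S|\ell_S(J-J^*)|\le2(\|y-J^*\|_\nu+\varepsilon_0)$. Now apply (5). ∎

### E.3. Sampling the lookahead

Put $\gamma=\alpha A^{1/q}$ and $\varepsilon_0=\varepsilon/20$. Let $H$ be least with $36\Lambda\gamma^H\le\frac12$, so that $H=O(\log\log d)$. Below, $\lesssim$ hides a factor $\exp(O((\log\log(1/\varepsilon))^2))$, which is $\varepsilon^{-o(1)}$.

We use multilevel Monte Carlo (Giles 2008, Rhee and Glynn 2015; see Syed and Wang 2023 for nested expectations). Fix $J$ with values in $[0,J_{\max}]$ and an integer $\bar j$. We define estimates $Y_{h,j}(s)$ of $T^hJ(s)$ for $0\le j\le\bar j$. Let $Y_{0,j}=J$ and $Y_{h,j}(s)=\max_a\hat Q_a$, where $\hat Q_a$ is the sum of

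- the average of $2^j$ copies of $r+\alpha Y_{h-1,0}(s')$, and
- for each $i=1,\dots,j$, the average of $2^{j-i}$ copies of $\alpha[Y_{h-1,i}(s')-Y_{h-1,i-1}(s')]$.

Each copy uses a fresh transition $(r,s')$ from $(s,a)$ and fresh recursive calls.

Put $c=A(3\bar j+3+J_{\max})$. We claim that $Y_{h,j}$ has root mean square error at most $c^h2^{-j/2}$ and uses at most $c^h2^j$ queries. By induction, the bias of $\hat Q_a$ is at most $c^{h-1}2^{-j/2}$, since the means telescope. The first average has standard deviation at most $(J_{\max}+c^{h-1})2^{-j/2}$, and each other average at most $3c^{h-1}2^{-j/2}$. Taking the maximum multiplies the error by at most $\sqrt A$. The cost is at most $3A(j+1)c^{h-1}2^j$. This proves the claim.

Let $\bar j$ be least with $c^H2^{-\bar j/2}\le\varepsilon_0/(10\sqrt A)$. Then $\bar j=O(\log(1/\varepsilon))$ and $c^H\lesssim1$. Draw $j\le\bar j$ with probability $\lambda_j\propto2^{-j}$ and return $(Y_{H,j}-Y_{H,j-1})/\lambda_j$, where $Y_{H,-1}=0$. The mean of this sample is within $\varepsilon_0$ of $T^HJ(s)$. Its second moment and its expected cost are both $\lesssim1$.

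### E.4. Upper bound

Run Algorithm 1 with the least $k_{\max}$ such that $2^{-k_{\max}}J_{\max}\le\varepsilon/4$, and with the following changes.

In Step 2, replace $P_s$ by the empirical law $\hat P_s$ of $n'$ random-action trajectories from $s$. For $e\in V$, the sets $\{|e|>u\}$ are unions of two half-spaces in feature space, so they have VC dimension $O(d)$. The relative deviation inequality (Boucheron et al. 2005, Theorem 5.1) gives, with probability at least $1-\chi$,

$$P_s(|e|>u)\le2\hat P_s(|e|>u)+O\Big(\frac{d\log n'+\log(1/\chi)}{n'}\Big)\qquad\text{for all }e,u.$$

With $n'\lesssim d/\varepsilon$, the last term is at most $\varepsilon_0/(A^HJ_{\max})$ at all beam states simultaneously, with probability at least $0.99$.

For $J\in V$, let $\bar J$ be $J$ clipped to $[0,J_{\max}]$, and put $e=J-J^*$. Under any policy, the law of the state after $H$ steps is at most $A^HP_s$. Markov's inequality and $\int_0^\infty\min\{1,(x/u)^q\}\,du\le2x$ then give

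$$|T^H\bar J(s)-J^*(s)|\le\alpha^H\int_0^{J_{\max}}\min\{1,A^HP_s(|e|>u)\}\,du\le3\gamma^H\|e\|_{\hat P_s}+\varepsilon_0.\tag{6}$$

As with (1), this also holds with the first action fixed.

In Step 3, obtain $J_k$ from Lemma 3, using the samples of Appendix E.3 for $T^H\bar J_{k+1}$. Choose the failure probabilities in Lemmas 1 and 3 to total at most $0.1$. With $E_k$ as in Appendix A, these lemmas and (6) give

$$E_k\le12\Lambda(3\gamma^HE_{k+1}+3\varepsilon_0)\le\tfrac12E_{k+1}+36\Lambda\varepsilon_0.$$

Hence $E_1\le\varepsilon/4+72\Lambda\varepsilon_0$.

In Step 4, maximize the estimates $\hat Q_a$ with indices $(H,\bar j)$ for $\bar J_1$. By Chebyshev's inequality and (6), with probability at least $0.99$ each differs from $Q^*(s_0,a)$ by at most

$$3\gamma^HE_1+2\varepsilon_0\le\varepsilon/4+5\varepsilon_0=\varepsilon/2.$$

The loss is therefore at most $\varepsilon$.

Since $\varepsilon\le d^{-2}$, the expected number of queries is

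$$\lesssim d^{q/2+1}\varepsilon^{-1}+d^{q/2-1}\varepsilon^{-2}\lesssim d^{q/2-1}\varepsilon^{-2}.$$

Stopping at $100$ times this bound adds at most $0.01$ to the failure probability. Taking $q$ close to $\max\{p,4\}$ completes the proof. ∎

## References

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* 9:323–375.

Bourgain J, Lindenstrauss J, Milman V (1989) Approximation of zonoids by zonotopes. *Acta Mathematica* 162:73–141.

Calabro C, Impagliazzo R, Kabanets V, Paturi R (2008) The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *Journal of Computer and System Sciences* 74:386–393.

Cohen MB, Peng R (2015) $\ell_p$ row sampling by Lewis weights. *STOC*. arXiv:1412.0588.

Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

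Efroni Y, Dalal G, Scherrer B, Mannor S (2019) How to combine tree-search methods in reinforcement learning. *AAAI*.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Operations Research* 56:607–617.

Hazan E, Karnin Z (2016) Volumetric spanners: An efficient exploration basis for learning. *Journal of Machine Learning Research* 17.

Hren JF, Munos R (2008) Optimistic planning of deterministic systems. *European Workshop on Reinforcement Learning*.

Jambulapati A, Liu YP, Sidford A (2022) Improved iteration complexities for overconstrained $p$-norm regression. *STOC*. arXiv:2111.01848.

Kane D, Liu S, Lovett S, Mahajan G (2022) Computational-statistical gap in reinforcement learning. *COLT*.

Kane D, Liu S, Lovett S, Mahajan G, Szepesvári C, Weisz G (2023) Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.

Ke Y, Zhang Z, Wang R (2026) Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.

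Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Mhammedi Z, Rakhlin A, Okolo N (2026) End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461.

Munos R (2007) Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization* 46:541–561.

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research* 63:1026–1043.

Shariff R, Szepesvári C (2020) Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*. arXiv:2007.06184.

Syed Y, Wang G (2023) Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

Tsitsiklis JN, Van Roy B (1996) Feature-based methods for large scale dynamic programming. *Machine Learning* 22:59–94.

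Weisz G, Amortila P, Janzer B, Abbasi-Yadkori Y, Jiang N, Szepesvári C (2021) On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*. arXiv:2102.02049.

Weisz G, Szepesvári C, György A (2022) TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*. arXiv:2110.02195.

Winnicki A, Lubars J, Livesay M, Srikant R (2021) The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419.

Woodruff DP, Yasuda T (2023) Online Lewis weight sampling. *SODA*. arXiv:2207.08268.

Zhang T (2002) Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* 2:527–550.
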